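# EXPONENTIAL BOUND AND COLLAPSE IN SELF-TRAINED NN-DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $(\theta_1,X_1),\dots,(\theta_n,X_n)$ be iid. labelled observations whose marginal distribution $F$ on $\mathbb R^d$ is nonatomic. Further points are drawn from $F$ one at a time. Each receives the label of its nearest predecessor and joins the sample. Let $L_{n,N}$ be the posterior error probability of the nearest neighbour rule when the sample has $N$ points, and let $R$ be the limiting error of the ordinary rule. For the Euclidean and $\ell_\infty$-norms, we show that a bound
$$P\Big(\sup_{n\le N\le N_n}|L_{n,N}-R|\ge\varepsilon\Big)\le ce^{-bn}$$
holds for all such distributions and all $\varepsilon>0$ if and only if $d=1$ or $N_n=O(n)$. When $d\ge2$ and $N_n/n\to\infty$, there is even a distribution with $R=0$ for which $L_{n,N_n}\to1$ in probability. On the other hand, for any norm the bound holds with $N_n=\infty$ if the number of labelled points within twice the nearest neighbour distance is bounded in probability. This includes every $F$ with a density. Finally, for every nonatomic $F$ and a.e. continuous posterior probabilities, $L_{n,N}\to R$ in mean, uniformly in $N$.

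## 1. INTRODUCTION

Let $(\theta,X),(\theta_1,X_1),(\theta_2,X_2),\dots$ be iid. with values in $\{1,\dots,s\}\times\mathbb R^d$, where $s\ge2$. Write $F$ for the distribution of $X$ and $P_i(x)=P(\theta=i\mid X=x)$. Distances are measured in a norm $\|\cdot\|$, and ties go to the smaller index.

Suppose that only $\theta_1,\dots,\theta_n$ are observed, and call $X_1,\dots,X_n$ the labelled points. For $j>n$, the *parent* of $X_j$ is its nearest neighbour (NN) among $X_1,\dots,X_{j-1}$. The self-trained rule gives $X_j$ the label of its parent and thereafter treats that label as true.

The *lineage* of a point $x$ at stage $N\ge n$ begins at the NN of $x$ among $X_1,\dots,X_N$ and passes from parent to parent until it reaches a labelled point. This last point is the *root* of $x$, and we denote its index by $a_N(x)$. The posterior error probability at stage $N$ is
$$L_{n,N}=P(\theta_{a_N(X)}\ne\theta\mid\theta_1,\dots,\theta_n,X_1,X_2,\dots)=1-\int P_{\theta_{a_N(x)}}(x)\,F(dx).\tag{1.1}$$

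The case $N=n$ is the ordinary NN rule. By Cover and Hart (1967), Stone (1977) and Devroye (1981),
$$EL_{n,n}\to R=1-\sum_{i=1}^sEP_i^2(X).$$
Wagner (1971) studied the convergence of $L_{n,n}$ itself. For nonatomic $F$ and a.e. continuous $P_i$, Fritz (1975) bounded $P(|L_{n,n}-R|\ge\varepsilon)$ by $ce^{-b\sqrt n}$. Bai (1985) replaced $\sqrt n$ by $n$ and removed the continuity assumption. His main step shows that, outside an exponentially rare event, no small fraction of the labelled points decides the label on a set of large measure.

Under self-training, a labelled point can gain territory through its descendants, and it is not clear that this remains true. Given $n\le N_n\le\infty$, we ask whether for each $\varepsilon>0$ there are $c<\infty$ and $b>0$, not depending on $n$, such that
$$P\Big(\sup_{n\le N\le N_n}|L_{n,N}-R|\ge\varepsilon\Big)\le ce^{-bn}.\tag{1.2}$$
Here $N$ runs over finite values.

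Rules trained on their own decisions go back at least to Scudder (1965). The degradation of models trained on their own output is now called model collapse (Shumailov et al. (2024)). Gerstgrasser et al. (2024) showed that, in linear regression, keeping all earlier data prevents it. Our rule also keeps all earlier data. As a colouring process it was studied by Preater (2009), Aldous (2018) and Basdevant et al. (2023). These authors take uniformly distributed points and examine the limiting regions and their boundaries. I know of no earlier result on (1.2) with $N_n>n$.

For the two norms considered by Bai, we determine exactly when (1.2) holds for all distributions with nonatomic $F$: either $d=1$ or $N_n=O(n)$. Beyond this range the failure can be total. Already in the plane, self-training can turn a rule whose error tends to 0 into one whose error tends to 1, however slowly $N_n/n$ tends to infinity.

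A mild condition on $F$ excludes this. Let $d_{n,k}$ be the distance from $X$ to its $k$th nearest labelled point. We prove (1.2) with $N_n=\infty$, for arbitrary $P_i$, whenever $F$ is nonatomic and
$$\lim_{k\to\infty}\limsup_{n\to\infty}P(d_{n,k}\le2d_{n,1})=0.\tag{1.3}$$
Every density on $\mathbb R^d$, or on a smooth submanifold of positive dimension, satisfies (1.3). We also show that under Fritz's assumptions the limit $R$ always survives, although the exponential rate may not. Condition (1.3) is only a sufficient condition; we do not characterize the individual $F$ for which (1.2) holds.

The lemmas are collected in §2, and the theorems are stated and proved in §3.

## 2. SOME LEMMAS

Throughout, $B(x,r)$ is an open ball and $C$ denotes a constant whose value may change. The first two lemmas are known.

**Lemma 1.** There is an integer $\gamma$, depending only on the norm, such that for every $y\in\mathbb R^d$:

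1) if $F$ is nonatomic, then $F\{x:F(B(x,\|x-y\|))\le m\}\le\gamma m$ for all $m>0$;

2) in a finite set not containing $y$, at most $\gamma k$ points $x$ have fewer than $k$ other points of the set in $B(x,\|x-y\|)$.

Both parts follow by covering $\mathbb R^d\setminus\{y\}$ with $\gamma$ cones in each of which $\|u-v\|<\max(\|u-y\|,\|v-y\|)$. See Fritz (1975), Stone (1977), and Devroye, Györfi and Lugosi (1996), Chapters 5 and 11.

**Lemma 2** (McDiarmid (1989)). Let $\Psi$ be a bounded function of independent random elements $\xi_1,\xi_2,\dots$. Suppose that replacing $\xi_l$ by an independent copy changes $\Psi$ by at most $c_l$ a.s. Then
$$P(|\Psi-E\Psi|\ge\varepsilon)\le2\exp\Big\{-2\varepsilon^2\Big/\sum_lc_l^2\Big\}.$$

The case of infinitely many $\xi_l$ follows from the finite case by martingale convergence.

Let $\Pi$ be a Poisson process on $\mathbb R^d\times(0,\infty)$ with intensity $F(du)\,dt$. Its positions, in order of time, are iid. with distribution $F$. The parent in $\Pi$ of a point $(u,t)$ is the earlier point nearest to $u$, with ties going to the earliest. A *chain* is a sequence $(u_0,t_0),\dots,(u_h,t_h)$ of points of $\Pi$ in which each is the parent of the one before.

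The next lemma says that a chain is unlikely to recede from a point at a polynomial rate. It makes no assumption on $F$.

**Lemma 3.** For $A\ge1$ there are $C,\kappa>0$, depending only on $A$ and the norm, with the following property. For all $r,T>0$ and $\lambda\ge1$, the probability that some chain with all its times in $[T,\lambda^AT]$ satisfies
$$\|u_0\|\le r,\qquad\|u_h\|>\lambda r,\qquad\|u_{i+1}\|\le3\max(\|u_i\|,r)\quad(i<h)\tag{2.1}$$
is at most $C\lambda^{-\kappa}$.

*Proof.* We may take $r=1$ and $\lambda=e^K$ with $K\ge64$. Put $\beta=1/(2A)$, $\Theta=e^{3/\beta}$, $S=\{1<\|u\|\le e^K\}$, and
$$Z(u,t)=\log\|u\|+\beta\log(t/T),\qquad\Sigma_z=\{(u,t):u\in S,\ z+3<Z(u,t)\le z+6\}.$$
We use the $J=[K/16]-1$ levels $z=K/2+8j$, $0\le j<J$. The plan is to show that the chain must cross every strip $\Sigma_z$, while many strips have a fixed chance of stopping all chains.

*Step 1. Crossings.* A chain as in the lemma contains a piece in $S$ along which $Z$ passes from at most $K/2+2$ to at least $K-2$, increasing by less than 2 at each step. Fix a level $z$. Renumber the piece so that $u_0$ follows its last point with $Z\le z+3$. Then $Z(u_0,t_0)\le z+5$.

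Times decrease along the chain and $Z$ eventually exceeds $z+6$. Hence there is a first $g$ with $\|u_g\|>e\|u_0\|$. It follows that
$$(u_i,t_i)\in\Sigma_z\ \text{ and }\ t_i\ge t_0/\Theta\quad(i<g),\qquad\sum_{i<g}\frac{\|u_{i+1}-u_i\|}{\|u_i\|}\ge\frac{e-1}e>\frac12.\tag{2.2}$$
We call a chain satisfying (2.2) a *crossing* of $\Sigma_z$.

*Step 2. Empty space in the strips.* Let $\mathcal F_z$ be generated by the restriction of $\Pi$ to $\{Z\le z\}$. Define the $\mathcal F_z$-measurable quantities
$$D_z(u)=\min\Big(\frac12,\ \inf\Big\{\frac{\|v-u\|}{\|u\|}:(v,t')\in\Pi,\ Z(v,t')\le z\Big\}\Big),\qquad\Lambda_z=\int_{\Sigma_z}D_z(u)^{d+1}F(du)\,dt.$$
If $(u,t)\in\Sigma_z$ and $\|v-u\|\le\|u\|/2$, then $\big|\log\|v\|-\log\|u\|\big|<1$. Therefore
$$Z(v,t')\le z\Rightarrow t'<t,\qquad t'\le te^{-7/\beta}\Rightarrow Z(v,t')\le z,\qquad t'<t\Rightarrow Z(v,t')\le z+7.\tag{2.3}$$
Define $D^*(u,t)$ in the same way as $D_z(u)$, but using the points with time at most $t$. The strips are disjoint, so the second implication gives
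$$\sum_z\Lambda_z\le e^{7/\beta}W,\qquad W=\int_S\int_0^\infty D^*(u,t)^{d+1}\,dt\,F(du).$$

For $1\le i\le\lceil K\rceil$ and $l\ge2$, partition the shell $\{e^{i-1}<\|u\|\le e^i\}$ into at most $C2^{ld}$ sets $Q$ of diameter at most $2^{-l}e^{i-1}$, and discard those of measure zero. Let $T_Q$ be the first arrival time in $Q$. For $u\in Q$, the inequality $D^*(u,t)>2^{-l}$ forces $t<T_Q$. Thus $W\le\sum_iW_i$, where
$$W_i=\sum_{l\ge2}2^{-(l-1)(d+1)}\sum_QF(Q)T_Q.$$
The $W_i$ are independent. Each $F(Q)T_Q$ is standard exponential, and the coefficients of these variables in $W_i$ add up to at most a constant $C_1$. By Jensen's inequality $E\exp\{W_i/(2C_1)\}\le2$, so
$$P(W>2C_1\lceil K\rceil)\le(2/e)^K.$$
Since $J\ge K/32$, there is a constant $M$ such that
$$P(\Lambda_z\le M\text{ for at least }J/2\text{ levels})\ge1-(2/e)^K.\tag{2.4}$$

*Step 3. Blocking one strip.* Condition on $\mathcal F_z$ and suppose that $\Lambda_z\le M$. Say that $(u,t)\in\Sigma_z$ has *type* $l$ if $2^{-l-1}<D_z(u)\le2^{-l}$. The region of type $l$ has intensity at most $M2^{(l+1)(d+1)}$.

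For a constant $l_0\ge2$ to be chosen, let $V$ be the event that $\Pi$ has no point of type less than $l_0$. Its conditional probability is at least $\exp\{-M2^{l_0(d+1)}\}$. Condition also on $V$. The points in $\{Z>z\}$ then form a Poisson process with the forbidden region removed.

Call a point $(u,t)$ of type $l\ge l_0$ *fast* if its first $(d+2)l$ ancestors lie in $\Sigma_z$ and have times at least $t/\Theta$. We claim that a point inserted at $(u,t)$ is fast with probability at most
$$\Theta^32^{-(d+2)l}.\tag{2.5}$$

To see this, we reverse time, as in Aldous (2018). Condition on the positions of the finitely many points in $\{Z>z\}$ that arrive before $t$. Their times are independent. Call such a point *free* if its position $v$ lies in $S$ and $D_z(v)\le2^{-l_0}$. Its time is then uniform on $(\tau(v),t)$, where $Z(v,\tau(v))=z$. Each of the points that lie in $\Sigma_z$ is free and has time greater than $2\tau(v)$.

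Reveal the times in decreasing order. Put $t_0=t$ and let $t_i$ be the time of the $i$th ancestor. On reaching $t_i$ we know the set of earlier points nearest to that ancestor, and $t_{i+1}$ is the smallest of their times. The next ancestor can lie in $\Sigma_z$ only if this set contains a free point with $2\tau(v)\le t_i$. If it does, select one by a fixed rule. Its time is at least $t_{i+1}$ and is conditionally uniform on $(\tau(v),t_i)$, with density at most $2/t_i$. Hence
$$E\big[(t_{i+1}/t_i)^3\,I(\text{ancestor }i+1\text{ lies in }\Sigma_z)\ \big|\ \text{information at }t_i\big]\le\tfrac12.$$
Iterating and applying Markov's inequality proves (2.5).

By the Mecke formula (Last and Penrose (2017), Theorem 4.1), the expected number of fast points is the integral of this insertion probability against the intensity. It is therefore at most $2^{d+1}M\Theta^3\sum_{l\ge l_0}2^{-l}$. Choose $l_0$ so that both this quantity and $\sum_{l\ge l_0}(d+2)l2^{-l}$ are at most $1/2$. Let $E_z$ be the event that $V$ holds and no point is fast. Then
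$$P(E_z\mid\mathcal F_z)\ge p_0:=\tfrac12\exp\{-M2^{l_0(d+1)}\}\quad\text{on }\{\Lambda_z\le M\}.\tag{2.6}$$

On $V$, the first implication in (2.3) shows that a step from $(u,t)\in\Sigma_z$ has length at most $D_z(u)\|u\|$. On $E_z$, a crossing has at most $(d+2)l$ points of type $l$ among $u_0,\dots,u_{g-1}$, since otherwise the first of them would be fast. The sum in (2.2) is then at most $1/2$. So $E_z$ excludes all crossings of $\Sigma_z$.

Finally, the third implication in (2.3) shows that $E_z\in\mathcal F_{z+8}$. Examining the levels in increasing order and using (2.4) and (2.6), we bound the required probability by $(2/e)^K+(1-p_0)^{J/2}$. This proves Lemma 3.

**Lemma 4.** There are $C_0,\kappa_0>0$, depending only on the norm, with the following property. Let $0<\sigma<1$, and suppose that
$$F(B(x,ur))\ge u^{d+2}F(B(x,r))>0\qquad(0<u\le\sigma).\tag{2.7}$$
Fix the labelled points arbitrarily, with at least one in $B(x,\sigma r)$. Then, with probability at least $1-C_0\sigma^{\kappa_0}$, the lineages of $x$ at all stages lie in $B(x,3\sqrt\sigma\,r)$.

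Consequently, for every $F$, as $n\to\infty$,
$$\sup_{N\ge n}\|X_{a_N(X)}-X\|\to0\quad\text{in probability}.\tag{2.8}$$

*Proof.* We may take $x=0$, $r=1$ and $\sigma\le1/81$. Generate the unlabelled points by $\Pi$. Put $p=F(B(0,1))$ and
$$r_k=\sigma^{2^k}\ (k\ge-1),\qquad T_0=\sigma/p,\qquad T_k=r_k^{-d-3}/p\ (k\ge1).$$
Consider the following events.

1) No point of $\Pi$ falls in $B(0,1)$ by time $T_0$.

2) For each $k\ge1$, some point falls in $B(0,r_k)$ by time $T_k$.

3) For each $k\ge0$, no chain with times in $[T_k,T_{k+1}]$ satisfies (2.1) with $r=3r_k$ and $\lambda=r_{k-1}/(3r_k)$.

In 3) we have $\lambda\ge r_k^{-1/4}$ and $T_{k+1}/T_k\le r_k^{-2d-7}$, so Lemma 3 applies with $A=8d+28$. The probability that one of the events fails is at most
$$\sigma+\sum_{k\ge1}e^{-1/r_k}+C\sum_{k\ge0}r_k^{\kappa/4}\le C_0\sigma^{\kappa_0}.$$

Suppose that all three hold, and fix a lineage of $0$. Its unlabelled points form a chain. A point $u$ arriving after $T_k$ has a predecessor in $B(0,r_k)$, which for $k=0$ is the given labelled point. Hence its parent has norm less than $2\|u\|+r_k$. If $u$ begins the lineage, then also $\|u\|<r_k$.

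We show by downward induction on $k$ that the lineage points with times in $(T_k,T_{k+1}]$ have norm at most $r_{k-1}$. The first of them either begins the lineage or, by induction, is the parent of a point of norm at most $r_k$. In both cases its norm is at most $3r_k$, and 3) gives the assertion.

The first lineage point that is labelled or has time at most $T_0$ therefore has norm less than $2\sqrt\sigma+\sigma<3\sqrt\sigma$. By 1) it is labelled, so it is the root. This proves the first statement.

For (2.8), partition a bounded set into $O(2^{ld})$ cells of diameter less than $2^{-l}$. The cells of measure less than $2^{-(l-1)(d+1)}$ have total measure $O(2^{-l})$. By the Borel–Cantelli lemma, for $F$-a.e. $x$ we have $F(B(x,u))\ge u^{d+1}$ for all small $u$. Thus (2.7) holds with $r=1$ and all small $\sigma$, and $B(x,\sigma)$ contains a labelled point with probability tending to one. Letting $n\to\infty$ and then $\sigma\to0$, and integrating over $x$, proves Lemma 4.

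For the next two lemmas let $F$ be nonatomic. For $0<m<1$ put
$$\rho(x)=\rho_m(x)=\sup\{r:F(B(x,r))\le m\}.$$
This function is positive, finite and 1-Lipschitz. The open ball of radius $\rho(x)$ about $x$ has measure at most $m$, and the closed ball has measure at least $m$. Call $x$ *$(m,\sigma)$-regular* if
$$F(B(x,u\rho_m(x)))\ge u^{d+1}m\qquad(0<u\le\sigma).$$

For $0<u\le1$, form a partition $\mathcal Q_u$ of $\mathbb R^d$ by cutting each set $\{2^i\le\rho<2^{i+1}\}$ along a grid of cubes of diameter $u2^{i-1}$. The cell of $x$ lies in $B(x,u\rho(x))$. Moreover, for every $y$,
$$\{x:\|x-y\|<\tfrac12\max(\rho(x),\rho(y))\}\ \text{ meets at most }Cu^{-d}\text{ cells},\tag{2.9}$$
because on this set $1/2\le\rho(x)/\rho(y)\le2$ and $\|x-y\|\le\rho(y)$.

**Lemma 5.** If (1.3) holds, then for each $\eta>0$ there is $\sigma>0$ such that, for all small $m$, the points that are not $(m,\sigma)$-regular have measure at most $\eta$. Condition (1.3) holds whenever
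$$\limsup_{r\to0}F(B(x,2r))/F(B(x,r))<\infty\quad\text{for }F\text{-a.e. }x.\tag{2.10}$$

*Proof.* Choose $k$ so that the upper limit in (1.3) is less than $\eta/4$. Put $n=\lceil8k/m\rceil$ and
$$H=\{x:F(B(x,\rho(x)/2))\ge m/(36k)\}.$$
Given $X=x$, Chebyshev's inequality shows that $d_{n,k}\le\rho(x)$ with probability at least $3/4$. If $x\notin H$, then also $d_{n,1}\ge\rho(x)/2$ with probability at least $3/4$. Hence $F(H^c)\le\eta/2$ for small $m$.

Choose a point $x_Q\in H$ in each cell $Q\in\mathcal Q_u$ that meets $H$. By (2.9), no point lies in more than $Cu^{-d}$ of the balls $B(x_Q,\rho(x_Q)/2)$. So there are at most $Cku^{-d}/m$ such cells, and
$$F\{x\in H:F(B(x,u\rho(x)))<(2u)^{d+1}m\}\le Cku.$$
Summing over $u=\sigma,\sigma/2,\dots$ and taking $\sigma$ small proves the first statement.

At a point $x$ of the support satisfying (2.10), for each $K$ and all large $n$ we have $F(B(x,4\rho_{K/n}(x)))\le C_xK/n$. Therefore
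$$\limsup_nP(d_{n,k}\le2d_{n,1}\mid X=x)\le e^{-K}+C_xK/k.$$
Take $K=\sqrt k$ and apply Fatou's lemma and dominated convergence. This proves Lemma 5.

By Lebesgue's differentiation theorem, (2.10) holds for the densities mentioned after (1.3).

The next proof makes repeated attempts at decreasing scales, a device used for the uniform distribution by Basdevant et al. (2023).

**Lemma 6.** For $\eta,\sigma\in(0,1)$ there is $A$, depending only on $\eta$, $\sigma$ and the norm, with the following property. Let $x$ be $(m,\sigma)$-regular, and fix the labelled points outside $B(x,\rho_m(x))$. Then, with probability at least $1-3\eta$, the index $a_N(x)$ is the same for all $N\ge n+A/m$.

*Proof.* Rescale so that $\rho_m(x)=1$. Choose $0<\delta\le\min(\sigma,1/9)$ with $C_0\delta^{\kappa_0}\le\eta$. Put $r_0=1$, and let $r_j$ minimize $F(B(x,r))/r^{d+2}$ over $0<r\le\delta r_{j-1}$. The minimum is attained because this function is lower semicontinuous and at least $m/r$. Comparison with the right endpoint gives $r_j\ge(\delta r_{j-1})^{d+2}$. By minimality, (2.7) holds with $r=r_j$ for all $u\le1$, when $j\ge1$.

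Let $\nu_j$ be the index of the first sample point in $B(x,r_j)$. Say that attempt $j$ succeeds if this point lies in $B(x,\delta r_j)$. After $j-1$ failures the ball $B(x,r_j)$ is still empty, so attempt $j$ succeeds with conditional probability at least $\delta^{d+2}$. Choose $J$ with $(1-\delta^{d+2})^J\le\eta$.

Suppose that the first success is attempt $j\le J$. At this stopping time apply Lemma 4, regarding $X_1,\dots,X_{\nu_j}$ as the labelled points. With conditional probability at least $1-\eta$, at every stage $N\ge\nu_j$ the first lineage point of index at most $\nu_j$ lies in $B(x,r_j)$. That point can only be $X_{\nu_j}$. Thus $a_N(x)$ is constant for $N\ge\nu_j$.

Finally, $\nu_j\le\nu_J$ and $E(\nu_J-n)\le r_J^{-d-1}/m$, where $r_J$ is bounded below in terms of $\delta$, $J$ and $d$. Markov's inequality proves Lemma 6.

The last lemma supplies the geometry for the counterexample. It describes two tracks such that a lineage can pass from the first to the second but cannot return.

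**Lemma 7.** Let $q\ge2$ and $M\ge1$ be integers. Call $i\in\{1,\dots,qM\}$ *rare* if $q$ divides $i$, and *common* otherwise. In the plane with the Euclidean or $\ell_\infty$-norm, there are distinct points $w_1,\dots,w_{qM}$ with the following property. If a set $S$ of indices contains a rare index at most $i$, then $w_i$ has a unique nearest point in $\{w_j:j\in S\}$. Its index is

1) the largest $j\le i$ in $S$, if $i$ is common;

2) the largest rare $j\le i$ in $S$, if $i$ is rare.

*Proof.* Take $w_i=\Gamma^ie_i$, where the $e_i$ are unit vectors at which the norm is differentiable. Let $c_{ij}$ be the derivative of the norm at $e_i$ in the direction $e_j$. As $\Gamma\to\infty$,
$$\|w_i-w_j\|=\Gamma^i-\Gamma^j(c_{ij}+o(1))\quad(j<i),\qquad\|w_i-w_j\|>\Gamma^i\quad(j>i).$$
It is therefore enough that, for $j<i$, the number $c_{ij}$ be negative when $i$ is rare and $j$ is common, and positive in all other cases.

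For the $\ell_\infty$-norm, take $e_i=(1,-1/2)$ for common $i$ and $e_i=(1/2,1)$ for rare $i$.

For the Euclidean norm, give $e_i$ the polar angle $i/(qM)$, increased by $\pi/2$ if $i$ is rare. Put $\phi=(i-j)/(qM)\in(0,1)$. Then $c_{ij}$ equals $\cos\phi$ for indices of the same kind, $\sin\phi$ if only $j$ is rare, and $-\sin\phi$ if only $i$ is rare. This proves Lemma 7.

## 3. THE MAIN RESULTS

**Theorem 3.1.** Let $F$ be nonatomic, let the norm and the $P_i$ be arbitrary, and let $n\le N_n\le\infty$. Then (1.2) holds for every $\varepsilon>0$ in each of the following cases:

(i) $F$ satisfies (1.3);  (ii) $d=1$;  (iii) $N_n=O(n)$.

*Proof.* Fix $\varepsilon\in(0,1)$. It suffices to consider large $n$. In each case we shall construct an integer $N^*\in[n,Cn]$ and sets $G_N\subset\mathbb R^d$, $n\le N\le N^*$, determined by the sample positions. We represent these positions by independent elements $\xi_l$, with $\xi_j=X_j$ for $j\le N^*$. The sets will have the following properties, with $C$ independent of $n$ and $N$.

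a) $P(X\notin G_N)\le\varepsilon$.

b) $F\{x\in G_N:a_N(x)=j\}\le C/n$ a.s. for each $j\le n$.

c) Replacing $\xi_l$ by an independent copy a.s. changes the function $a_NI_{G_N}$ on a set of measure at most $c_l$, where $\sum c_l^2\le C/n$.

d) Either $N_n\le N^*$, or $a_N=a_{N^*}$ on $G_{N^*}$ for all $N\ge N^*$.

We first show that these properties suffice. Put
$$\Psi_N=\int_{G_N}P_{\theta_{a_N(x)}}(x)F(dx),\qquad\text{so that}\qquad E\Psi_N=E\Big[I_{G_N}(X)\sum_iP_i(X_{a_N(X)})P_i(X)\Big].$$
As in Stone (1977) and Bai (1985), we approximate the $P_i$ by continuous functions. Choose continuous $\tilde P_i$ of compact support with $\sum_i\int|P_i-\tilde P_i|\,dF\le\varepsilon/(C+1)$. By b),
$$E\big[I_{G_N}(X)\,|P_i-\tilde P_i|(X_{a_N(X)})\big]\le C\int|P_i-\tilde P_i|\,dF.$$
By (2.8), $\sum_iE|\tilde P_i(X_{a_N(X)})-\tilde P_i(X)|\le\varepsilon$ for large $n$, uniformly in $N$. Together with a), this gives
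$$|E\Psi_N-(1-R)|\le3\varepsilon.\tag{3.1}$$

Now adjoin $\theta_j$ to $\xi_j$ for $j\le n$. By b) and c), replacing this pair changes $\Psi_N$ by at most $c_j+C/n$. Apply Lemma 2 to $\Psi_N$ and to $F(G_N^c)$. For some $b'>0$, outside an event of probability at most $4N^*e^{-b'n}$,
$$|\Psi_N-E\Psi_N|\le\varepsilon\quad\text{and}\quad F(G_N^c)\le2\varepsilon\qquad(n\le N\le N^*).\tag{3.2}$$
By (1.1), $0\le1-L_{n,N}-\Psi_N\le F(G_N^c)$. By d), the same holds for $N^*<N\le N_n$ with $\Psi_{N^*}$ and $G_{N^*}$. Thus (3.1) and (3.2) give $|L_{n,N}-R|\le6\varepsilon$ throughout the required range. Since $\varepsilon$ is arbitrary, (1.2) follows.

*Case (i).* Put $\eta=\varepsilon/8$. Take $\sigma$ from Lemma 5, and decrease it so that $C_0\sigma^{\kappa_0}\le\eta$ and $3\sqrt\sigma\le1/12$. Choose $K$ with $\exp\{-K\sigma^{d+1}\}\le\eta$, and write $\rho=\rho_{K/n}$. With $A$ from Lemma 6, put $N^*=n+\lceil An/\eta\rceil$.

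Let $G_N=G$ be the set of $x$ whose lineages at all stages lie in $B(x,\rho(x)/12)$ and whose root is constant from stage $N^*$ on. Then d) holds.

Outside an event of probability $4\eta$, the point $X$ is both $(K/n,\sigma)$-regular and $(\eta/n,\sigma)$-regular, the ball $B(X,\sigma\rho(X))$ contains a labelled point, and $B(X,\rho_{\eta/n}(X))$ contains none. Lemmas 4 and 6 then give a).

For the elements $\xi_l$ take $X_1,\dots,X_{N^*}$, together with the restrictions to $Q\times(0,\infty)$, $Q\in\mathcal Q_{1/4}$, of a Poisson process generating the later points. A step between two points of $B(x,\rho(x)/12)$ cannot be affected by points outside $B_x=B(x,\rho(x)/4)$. So for $N\le N^*$, the value $a_N(x)I_G(x)$ is determined by the points in $B_x$, with their indices if these are at most $N^*$, and with their Poisson times otherwise.

Put $c_Q=F\{x:B_x\cap Q\ne\emptyset\}$. Suppose that $Q\subset\{2^i\le\rho<2^{i+1}\}$, and fix $y_Q\in Q$. If $y\in B_x\cap Q$, then $\|x-y\|<\rho(y)/3$, and so
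$$\|x-y_Q\|<(\tfrac23+\tfrac18)2^i<\rho(y_Q).$$
Hence $c_Q\le K/n$. Also $\sum_Qc_Q\le C$ by (2.9), so $\sum_Qc_Q^2\le CK/n$. In particular, a given point lies in $B_x$ only for a set of $x$ of measure at most $K/n$. This proves b), and it proves c) with $c_j=2K/n$ for $j\le N^*$.

*Case (ii).* On the line, the parent of a new point is adjacent to it. Thus the points with a common root are consecutive at every stage. The lineages of a point between two labelled points stay between them and depend only on the points there. Also, if two adjacent points have the same root, then all later points between them inherit it.

Let $\Phi$ be the distribution function of $F$, and put $B_x=\{y:|\Phi(y)-\Phi(x)|\le K/n\}$. Let $G_N=G$ consist of the $x\notin\{X_1,\dots,X_{N^*}\}$ such that $B_x$ contains labelled points on both sides of $x$, and the two points adjacent to $x$ at stage $N^*$ have the same root.

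Then d) holds, and $a_N(x)I_G(x)$ depends only on those of $X_1,\dots,X_{N^*}$ that lie in $B_x$. Since $F\{x:y\in B_x\}\le2K/n$, properties b) and c) follow whenever $N^*=O(n)$.

The first requirement on $X$ fails with probability at most $2K/n+2e^{-K}$. At stage $N^*$, at most $n-1$ gaps separate different roots, and the gap containing $X$ has measure exceeding $2K/N^*$ with probability at most $2e^{-K}$. Therefore
$$P(X\notin G)\le2K/n+4e^{-K}+2Kn/N^*.$$
Taking $K$ large and then $N^*$ a large multiple of $n$ gives a).

*Case (iii).* Let $N_n\le N^*=An$ with $A$ an integer, so that d) holds. Fix $N\le N^*$, and write the lineage of $x$ as $X_{j_1},\dots,X_{j_h}$.

For $n<j\le N$, condition on $X,X_{j+1},\dots,X_N$ and on the unordered set $\{X_1,\dots,X_j\}$. This determines the point from which the lineage of $X$ first enters that set. The lineage contains $X_j$ only if $X_j$ is the unique member of the set nearest to that point, which has probability at most $1/j$. So $Eh\le1+\log A$, and we can fix $H$ with $P(h>H)\le\varepsilon/2$.

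For $n<j\le N$, let $k(j)$ be the number of other points among $X_1,\dots,X_N$ that are strictly nearer to $X_j$ than its parent is. If $k(j)\ge k$, then the $k$ points nearest to $X_j$, with ties ordered at random, are all unlabelled. By exchangeability,
$$P(k(j)\ge k)\le e^{-k/A}.\tag{3.3}$$

For positive integers $k_0,\dots,k_{H-1}$, let $G_N$ be the set of $x$ with $h\le H$ and
$$F(B(x,\|x-X_{j_1}\|))\le k_0/n,\quad k(j_1)<k_1,\quad\dots,\quad k(j_{h-1})<k_{h-1}.\tag{3.4}$$
By the two parts of Lemma 1, for each $j$ and each $i\le H$,
$$F\{x:j_i=j\text{ and the first }i\text{ conditions in (3.4) hold}\}\le\gamma^ik_0\cdots k_{i-1}/n.\tag{3.5}$$
This gives b).

The first condition in (3.4) fails at $X$ with probability at most $e^{-k_0}$. By (3.3) and (3.5), the first failure occurs at $k(j_i)$ with probability at most $A\gamma^ik_0\cdots k_{i-1}e^{-k_i/A}$. Choose $k_0,k_1,\dots$ successively so that each of these bounds is at most $\varepsilon/(2H)$. This gives a).

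For c), move $X_l$ from $y$ to $y'$, and put $k^*=\max_ik_i$. Let $\mathcal E$ consist of $l$ and of the indices $j\le N$ for which fewer than $k^*$ other unmoved points are strictly nearer to $X_j$ than both $y$ and $y'$. By Lemma 1, $\#\mathcal E\le1+2\gamma k^*$. If $j\notin\mathcal E$ and $k(j)<k^*$ in either configuration, then the parent of $X_j$ and the number $k(j)$ are the same in both.

Suppose that $x\in G_N$ before the move and that $a_N(x)I_{G_N}(x)$ changes. Then either its lineage meets $\mathcal E$, or $y'$ becomes its NN. In the second case $F(B(x,\|x-y'\|))\le k_0/n$. By (3.5) and Lemma 1, all these $x$ have measure at most $C/n$. The same holds with the two configurations exchanged. Thus $c_l\le C/n$ for $l\le N$, and later points have no effect. This proves c) and completes the proof of Theorem 3.1.

**Theorem 3.2.** Let $d\ge2$, and let the norm be Euclidean or $\ell_\infty$. Let $N_n\ge n$ be integers with $N_n/n\to\infty$. There is a nonatomic $F$ of compact support with the following two properties.

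1) For a suitable $\{1,2\}$-valued function $\theta$ of $X$, we have $R=0$ and
$$\inf_{N\ge N_n}L_{n,N}\to1\quad\text{in probability}.$$

2) If instead $\theta$ is independent of $X$, with $P(\theta=1)=3/4$ and $P(\theta=2)=1/4$, then
$$n^{-1}\log P(L_{n,N_n}\ge R+1/8)\to0.$$

*Proof.* It is enough to work in a coordinate plane. We construct a tree of nested closed balls $D_v$ with masses $p_v$, starting from one ball of mass 1.

A node $v$ of depth $k\ge0$ has $q_vM_v$ children of equal mass, where $q_v=2^{k+1}$ and $M_v$ is chosen below. Their centres form a translated and scaled copy, in the interior of $D_v$, of the points of Lemma 7. Their radii are at most half that of $D_v$. We take the radii so small that the children are disjoint and lie in $D_v$, and that every strict inequality $\|w_i-w_j\|<\|w_i-w_{j'}\|$, including those with $j=i$, persists for arbitrary points of the corresponding balls.

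This defines a nonatomic $F$. A point of its support is coded by a sequence of digits, each common or rare. Within the support, a point of $D_v$ is nearer to every point of $D_v$ than to any point outside it.

Choose the $M_v$ in breadth-first order. When a node $v$ is created, give it an integer $\alpha_v$ such that
$$np_v\ge q_v^2\quad\text{and}\quad\Big(\frac{n+1}{N_n+1}\Big)^{1/q_v}\le\frac1{q_v}\qquad(n\ge\alpha_v).\tag{3.6}$$
When the turn of $v$ comes, choose an integer $\beta_v$ larger than all the $\alpha$'s chosen so far. Then take
$$M_v\ge q_v\max_{n\le\beta_v}(N_n+1)^2,\tag{3.7}$$
and give the children of $v$ a common value $\alpha'_v>\beta_v$ of $\alpha$.

Call $v$ *active* at $n$ if $\alpha_v\le n\le\beta_v$, and *idle* if $\beta_v<n<\alpha'_v$. For large $n$, each branch contains exactly one node that is active or idle. The idle intervals are disjoint, so at most one node in the whole tree is idle. The least depth of the active and idle nodes tends to infinity with $n$. Hence the total mass of the active nodes tends to 1, and their least $q_v$ tends to infinity.

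Since $\sum_k2^{-k-1}<\infty$, the point $X$ has finitely many rare digits a.s. For 1), let $\theta=1$ if their number is even and $\theta=2$ otherwise. Then $R=0$.

Fix an active node $v$, write $q=q_v$, and condition on $X\in D_v$. For $X_j\in D_v$, represent its digit at $v$ as
$$q(\lceil M_vU_j\rceil-1)+Y_j,$$
where $U_j$ is uniform on $(0,1)$ and $Y_j$ is independent and uniform on $\{1,\dots,q\}$. The digit is rare exactly when $Y_j=q$. Use $U,Y$ in the same way for $X$, and give independent dummy variables to the points outside $D_v$.

Put $\zeta_j=U-U_j$ if $X_j\in D_v$ and $U_j<U$, and put $\zeta_j=1+U_j$ otherwise. Call $j$ a *record* if $\zeta_j<\zeta_i$ for all $i<j$. Given $U$, the $\zeta_j$ are iid. with a continuous distribution. So the record events are independent, have probabilities $1/j$, and are independent of the $Y_j$. Consider three events.

$E_1$: the values $\lceil M_vU\rceil$ and $\lceil M_vU_j\rceil$, $j\le N_n$, are distinct.

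$E_2$: some $j\le n$ has $X_j\in D_v$, $U_j<U$ and $Y_j=q$.

$E_3$: some record $j_0\in(n,N_n]$ has $Y_{j_0}=q$.

By (3.7), $P(E_1^c)\le1/q$. By (3.6),
$$P(E_2^c)=\int_0^1\Big(1-\frac{p_vu}q\Big)^ndu\le\frac1q,\qquad P(E_3^c)=\prod_{j=n+1}^{N_n}\Big(1-\frac1{qj}\Big)\le\frac1q.$$

Assume that all three events hold. For $j\ge n$, consider the digits at $v$ of those of $X_1,\dots,X_j$ that lie in $D_v$. Let $I_j$ be the largest of these digits not exceeding the digit of $X$, and let $I_j^*$ be the largest rare one with this property. Both exist by $E_1$ and $E_2$. By $E_3$, also $I_{j_0}=I^*_{j_0}$.

Fix any $N\ge N_n$. For $n\le j\le N$, let $y_j$ be the first point of index at most $j$ in the lineage of $X$. We claim that $y_j$ lies in $D_v$ and has digit $I_j$ or $I_j^*$, and that if its digit is $I^*_j$ and $j>n$, then $y_{j-1}$ has digit $I^*_{j-1}$.

For $j=N$ the first assertion is Lemma 7. Suppose that it holds for some $j>n$. If $y_j\ne X_j$, then $y_{j-1}=y_j$, and the corresponding maximum is unchanged. If $y_j=X_j$, Lemma 7 shows that its parent has digit $I_{j-1}$ when its own digit is common, and $I^*_{j-1}$ when its own digit is rare. The claim follows by downward induction.

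Since $I_{j_0}=I^*_{j_0}$, the root $y_n$ has digit $I_n^*$. By $E_1$, exactly one labelled point of $D_v$ has this digit. Its index depends neither on $N$ nor on the deeper digits. So it has a deeper rare digit with probability at most $1/q$. Also, $X$ has a rare digit at $v$ or deeper with probability at most $2/q$.

Thus, with conditional probability at least $1-6/q$, the root has exactly one more rare digit than $X$, simultaneously for all $N\ge N_n$. It then carries the wrong label. Summing over the active nodes,
$$E\sup_{N\ge N_n}(1-L_{n,N})\le P(\theta_{a_N(X)}=\theta\text{ for some }N\ge N_n)\to0.$$
This proves 1).

For 2), note that $R=3/8$. Let $H_n$ be the union of the rare children of the active nodes. Then $F(H_n)\to0$, while the argument above shows that the root of $X$ at stage $N_n$ lies in $H_n$ with probability tending to 1. By Markov's inequality, with probability tending to 1, at most $n\sqrt{F(H_n)}$ labelled points lie in $H_n$, and the set of $x$ having one of them as root has measure at least $2/3$. If all these points have label 2, then $L_{n,N_n}\ge\frac23\cdot\frac34=R+\frac18$. The labels are independent of the positions, so for large $n$
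$$P(L_{n,N_n}\ge R+1/8)\ge\tfrac12\,4^{-n\sqrt{F(H_n)}}.$$
This completes the proof of Theorem 3.2.

**Corollary 3.3.** Let the norm be Euclidean or $\ell_\infty$, and let $n\le N_n\le\infty$. The following statements are equivalent.

1) For every distribution with nonatomic $F$ and every $\varepsilon>0$, (1.2) holds.

2) For every distribution with nonatomic $F$, $\sup_{n\le N\le N_n}|EL_{n,N}-R|\to0$.

3) Either $d=1$ or $N_n=O(n)$.

*Proof.* Theorem 3.1 shows that 3) implies 1), and 1) clearly implies 2). If 3) fails, choose integers $N'_n\ge n$ with $N'_n/n\to\infty$ and $N'_n\le N_n$ for infinitely many $n$. Part 1) of Theorem 3.2, applied to $N'_n$, shows that 2) fails.

The last theorem shows that the discontinuity of the labels in part 1) of Theorem 3.2 cannot be avoided.

**Theorem 3.4.** Let the norm be arbitrary. If $F$ is nonatomic and $P_1,\dots,P_s$ are continuous at $F$-a.e. point, then
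$$\sup_{N\ge n}E|L_{n,N}-R|\to0.$$

*Proof.* Put $T_{n,N}=E(L_{n,N}\mid X_1,X_2,\dots)$. By (2.8) and the continuity assumption,
$$E|T_{n,N}-R|\le\sum_iE|P_i(X_{a_N(X)})-P_i(X)|\to0$$
uniformly in $N$.

Given the positions, $1-L_{n,N}$ is a sum of $n$ independent terms, the $j$th lying between 0 and $F\{a_N=j\}$. Let $X'$ be a further independent copy of $X$. For each $\delta>0$,
$$\begin{aligned}E(L_{n,N}-T_{n,N})^2&\le E\sum_jF\{a_N=j\}^2=P(a_N(X)=a_N(X'))\\&\le P(\|X-X'\|\le2\delta)+2P(\|X_{a_N(X)}-X\|>\delta).\end{aligned}$$
By (2.8), the last term tends to zero as $n\to\infty$, uniformly in $N$. The preceding term tends to zero with $\delta$ because $F$ is nonatomic. This completes the proof of Theorem 3.4.

By part 2) of Theorem 3.2, this convergence need not be exponentially fast, even when the $P_i$ are constant.
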